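# Hexagonal Encoding of a Toroidal Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luttrell's objective function measures the error made by a network of $M$ neurons whose input is reconstructed from $n$ firing events. For input on a 2-torus it has previously been minimised within two families, the joint and the factorial encoders. Here its minimum over all encoders is shown to be
$$\frac{4\pi^2}{9\sqrt3}\,\frac{9n^2-3n-1}{n^3M}\left(1+O(M^{-1/3})\right)$$
uniformly in $n$, and the exponent $1/3$ is shown to be best possible. This value is achieved by a hexagonal array of neurons together with a few rarely firing neurons that lie off the manifold. The leading term extends to every closed surface. It is also proved that, for every $M$ and $n$, no joint or factorial encoder of the two circles is optimal.

## 1 Introduction

This paper determines how accurately a large 2-layer stochastic network can encode a 2-torus when nothing is assumed about the form of the encoder.

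The problem is due to Luttrell [1], who optimised two symmetric types of network analytically. A *joint* encoder places its $M$ neurons on a square grid, and a *factorial* encoder gives half of them to each circle of the torus. He found that the factorial encoder is the better of the two when $M\lesssim12$ and the number $n$ of firing events is large. These calculations bound the minimum error from above, but do not decide whether some other encoder is better.

Three improvements are made here.

1. The minimum over all encoders is found as $M\to\infty$, uniformly in $n$. For $n\ge\sqrt M$ the exact order of the next term is also found (theorem 2).
2. Neither type of encoder is optimal for any $M$ and $n$ (theorem 3). An explicit better encoder is given for small even $M$ and large $n$, where factorial encoding was favoured (proposition 4).
3. The leading term is found for every closed surface and every continuous input density (theorem 5).

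### 1.1 Vector Quantisers

The closest earlier work falls into four groups.

1. *Standard vector quantisers* ($n=1$). Hexagonal cells are optimal in the plane by Fejes Tóth's theorem [3], and asymptotically optimal on surfaces by Gruber's extension [4]. The case $n=1$ of theorem 5 is essentially Gruber's result. Nearly hexagonal lattice codes on the present torus are studied by Tian [5].
2. *Dual quantisers* ($n=\infty$). Pagès and Wilbertz [6] obtain the sharp rate for densities on Euclidean space. The planar constant $1/(2\sqrt3)$ is classical in approximation by inscribed polytopes [7].
3. *Stochastic vector quantisers* ($1<n<\infty$). Luttrell's later account [2] retains the two solutions of [1]. The same objective occurs in locality-regularised sparse coding, where Mueller, Murphy and Tasissa [8] relate the code for a fixed dictionary to its Delaunay triangulation. No earlier determination of the optimal two-dimensional constant in this range is known to me.
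4. *Geometric tools.* The cells used in section 3 are Edelsbrunner's mixed cells [9]. The signed decomposition of triangles used to integrate over them follows [10]. Agrell and Allen [11] improve product lattice quantisers by displacing their layers, and appendix D.1 uses a stochastic version of that idea.

### 1.2 Curved Manifolds

An average of neighbouring points on a curved surface misses the surface by a distance of order $1/M$. This bias is not reduced by observing more firing events, so it competes with the sampling error once $n$ is of order $M$.

The bias can be cancelled by about $M^{2/3}$ auxiliary neurons at a distance of about $M^{-1/3}$ from the surface. Curvature therefore has no effect on the leading term, however large $n$ is. The lower bound in theorem 2 shows that on the torus no remedy has a smaller order of cost.

### 1.3 Structure of this Paper

Section 2 sets out the framework. Section 3 solves the planar problem, and section 4 gives the main result for the torus. Section 5 compares the optimum with joint and factorial encoding, and section 6 treats general surfaces. The proofs are in the appendices.

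## 2 Basic Theoretical Framework

An *encoder* consists of reference vectors $v_1,\dots,v_M$ in the input space and measurable posterior probabilities $p(y|x)$. Neuron $y$ is *active* at $x$ if $p(y|x)>0$. Unless stated otherwise, the input is
$$x=X(\theta)=(e^{i\theta_1},e^{i\theta_2})\in\mathbb C^2=\mathbb R^4,$$
with $\theta$ uniform on $\mathbb T=\mathbb R^2/(2\pi\mathbb Z)^2$. Throughout,
$$t=1/n,\qquad s=1-t,\qquad \bar v(x)=\sum_y p(y|x)\,v_y .$$
The letters $c,C$ denote positive constants that do not depend on $M$, $n$ or the encoder.

### 2.1 Objective Function

The objective $D_1+D_2$ of [1] will be written as
$$D=\frac2n\,\mathbb E\,L(x),\qquad L(x)=\sum_y p(y|x)\,|x-v_y|^2+(n-1)\,|x-\bar v(x)|^2. \tag{1}$$
Its infimum over all encoders with $M$ neurons is $D^*(M,n)$.

For $n>1$ and any point $u$, put $x_u=u+(x-u)/s$. Expanding the squares gives
$$L(x)=\sum_y p(y|x)\,|u-v_y|^2-\frac{|u-x|^2}{s}+(n-1)\,|x_u-\bar v(x)|^2. \tag{2}$$

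### 2.2 Stationarity Conditions

Define $u(x)=nx-(n-1)\bar v(x)$, so that $x=t\,u(x)+s\,\bar v(x)$. The derivative of $L$ with respect to $p(y|x)$ is $|u(x)-v_y|^2$ plus a term independent of $y$. Its gradient with respect to $v_y$ is $2p(y|x)(v_y-u(x))$. An optimal encoder therefore satisfies two conditions.

**(S1)** For almost every $x$, each active $v_y$ is a nearest reference vector to $u(x)$.

**(S2)** For each $y$, $\mathbb E\,[\,p(y|x)(v_y-u(x))\,]=0$.

### 2.3 Joint Encoding

An encoder is *joint* if its neurons are labelled by pairs $(y_1,y_2)$, its reference vectors form a product $V_1\times V_2$, and the marginal probability of $y_j$ depends only on $x_j$. The value of $D$ then depends only on these marginals, so the posterior may be taken to be $p_1(y_1|x_1)p_2(y_2|x_2)$.

### 2.4 Factorial Encoding

An encoder is *factorial* if its neurons split into two groups such that, in group $j$, $v_y$ lies in the $j$th coordinate plane and $p(y|x)$ depends only on $x_j$.

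These two definitions include the encoders of [1], but do not require regular polygons, equal group sizes or equal weights. An encoder *encodes both circles* if neither complex component of $\bar v$ is almost everywhere constant. An encoder that fails to do so has $D\ge2\,\mathbb E|x-\bar v|^2\ge2$.

## 3 Planar Manifold

Let the reference vectors form a periodic set $\Phi\subset\mathbb R^2$, with $N$ points in a period cell of area $A$. Put $\rho(\gamma)=\operatorname{dist}(\gamma,\Phi)$ and $R_\Phi=\max\rho$. For real $t\in(0,1)$ define
$$H_t(\theta)=\max_\gamma\left[\rho(\gamma)^2-\frac{|\gamma-\theta|^2}{1-t}\right], \tag{3}$$
and put $H_1=\rho^2$. Appendix A.1 shows that $H_{1/n}(\theta)$ is the least value of $L(\theta)$ over all posteriors.

Fix a periodic Delaunay triangulation of $\Phi$. Denote the area of a triangle $T$ by $A_T$ and its sides by $\ell_1,\ell_2,\ell_3$. With integrals and sums taken over one period, put
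$$Q=\int\rho^2,\qquad G=\frac1{12}\sum_T A_T\,(\ell_1^2+\ell_2^2+\ell_3^2).$$
These are the errors of the standard and the dual quantiser.

**Theorem 1.** *For every periodic $\Phi$ and every $0<t\le1$,*
$$\int H_t=t(3-2t)\,Q+(1-t)^2\,G. \tag{4}$$
*Consequently*
$$\int H_t\ \ge\ k(t)\,\frac{A^2}{N},\qquad k(t)=\frac{9-3t-t^2}{18\sqrt3}, \tag{5}$$
*with equality for the regular hexagonal lattice.*

The proof is in appendix A. Both weights in (4) are non-negative, so a lattice that is optimal for $n=1$ and for $n=\infty$ is optimal for every $n$.

## 4 Toroidal Manifold: Hexagonal Encoding

Define
$$D_{\rm hex}(M,n)=\frac{8\pi^2k(1/n)}{nM}=\frac{4\pi^2}{9\sqrt3}\,\frac{9n^2-3n-1}{n^3M},\qquad \omega=\min\left(\frac nM,\ M^{-1/3}\right).$$

**Theorem 2.** *There are absolute constants $c,C,M_0>0$ such that, for all $M\ge M_0$ and all $n\ge1$,*
$$c\,\omega-\frac CM\ \le\ \frac{D^*(M,n)}{D_{\rm hex}(M,n)}-1\ \le\ C\omega+\frac C{\sqrt M}. \tag{6}$$
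*The term $C/\sqrt M$ may be omitted if $M=ab$ for integers $a,b$ with $b$ even and $|a-\sqrt3\,b/2|\le1$.*

The upper bound is proved in appendix B, and the lower bound in appendix C.

For large $M$, the relative correction therefore has exact order $n/M$ when $M^{1/2}\le n\le M^{2/3}$, and exact order $M^{-1/3}$ when $n\ge M^{2/3}$. A hexagonal array alone attains this order in the first range. Auxiliary neurons are used in the second.

## 5 Joint and Factorial Versus Optimal Encoding

The joint encoder of [1] has $D\sim4\pi^2(2n-1)/(3n^2M)$ as $M\to\infty$ with $n$ fixed. By theorem 2 this exceeds the minimum by the factor
$$\frac{3\sqrt3\,n(2n-1)}{9n^2-3n-1},$$
which is about $1.039$ at $n=1$ and tends to $2/\sqrt3$. If $n\to\infty$ first, that encoder has $D\sim(4/n)\tan^2(\pi/\sqrt M)$, and the factor tends to $\sqrt3$ as $M\to\infty$.

Both families in fact fail to be optimal at every network size.

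**Theorem 3.** *For every $M$ and $n$, no joint or factorial encoder that encodes both circles minimises $D$. A factorial encoder that encodes both circles cannot even satisfy (S1) and (S2).*

The next result quantifies the gain for small networks and large $n$.

**Proposition 4.** *Let $M=2m$ with $m\ge3$, and let $m'=\operatorname{lcm}(2,m)$. For every $n$,*
$$D^*(M,n)\le\frac4n\left[\left(1+\cos\frac\pi{m'}\right)\sec^2\frac\pi m-1\right]. \tag{7}$$

Both results are proved in appendix D. The factorial encoder of [1] has $nD\to4[\,2\sec^2(\pi/m)-1\,]$ as $n\to\infty$, which is strictly larger than $n$ times the bound (7).

| $M$ | 6 | 8 | 10 | 12 |
|---|---|---|---|---|
| Factorial encoder, limit of $nD$ | 28 | 12 | 8.22 | 6.67 |
| Encoder of proposition 4, $nD$ | 25.86 | 9.66 | 7.92 | 5.95 |

## 6 Asymptotic Results for General Surfaces

**Theorem 5.** *Let $S$ be a compact $C^2$ surface without boundary, embedded in a Euclidean space of any dimension. Let the input have a continuous density $f$ with respect to area on $S$. Then, uniformly in $n\ge1$,*
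$$\lim_{M\to\infty}nM\,D^*(M,n)=2k(1/n)\left(\int_S\sqrt f\right)^2 .$$

The proof is in appendix E. It combines theorem 1 and the auxiliary neurons with the usual localisation argument of high-resolution quantisation [4, 12].

## 7 Conclusions

For any number of firing events, hexagonal encoding is asymptotically optimal on a surface, provided that a vanishing fraction of the neurons is set aside to correct for curvature. The crossover at $M\approx12$ found in [1] remains a valid comparison between two families, but the encoders on both sides of it can be improved.

The exact minimiser for a given small $M$ is not determined here. Nor is the exact order of the remainder in (6) for general $M$ when $n$ is much smaller than $\sqrt M$.

## A Planar Manifold

### A.1 Optimal Posterior Probabilities

Let $t<1$. The function $\rho(\gamma)^2-|\gamma|^2$ is a minimum of affine functions, so the expression maximised in (3) is strictly concave. Its supergradients at $\gamma$ are $2(\gamma-z)-2(\gamma-\theta)/s$, where $z$ ranges over the convex hull of the points of $\Phi$ nearest to $\gamma$. Hence each $\theta$ has a unique representation
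$$\theta=t\gamma+sz$$
with such a $z$. This $\gamma$ is the maximiser, and
$$H_t(\theta)=\rho(\gamma)^2-s|\gamma-z|^2. \tag{8}$$

By (2), every posterior has $L\ge H_t$. Equality holds if the probabilities are the barycentric coordinates of $z$ in the Delaunay triangulation. Call this the *planar posterior*. For $t=1$, take $\gamma=\theta$ and let $z$ be a nearest point of $\Phi$. In all cases
$$|\theta-\gamma|\le R_\Phi,\qquad|\theta-z|\le tR_\Phi,\qquad0\le H_t\le R_\Phi^2, \tag{9}$$
and the active points lie within $2R_\Phi$ of $\theta$.

### A.2 Proof of the Identity

The case $t=1$ is trivial, so let $t<1$. For a vertex, edge or triangle $\sigma$, let $\sigma^*$ be the set of $\gamma$ to which all vertices of $\sigma$ are nearest. By A.1, the mixed cells $t\sigma^*+s\sigma$ tile the plane.

Give an edge the coordinates $[-a,a]\times\{0\}$. Its dual is $\{0\}\times[b_-,b_+]$, where $(0,b_+)$ and $(0,b_-)$ are the circumcentres of the triangles above and below it. Put
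$$U=\sum_{\rm edges}a^3(b_+-b_-),\qquad W=\sum_{\rm edges}a\,(b_+^3-b_-^3).$$

The second moment of a triangle about its apex is a quarter of its height times the integral of squared distance along its base. Joining each point of $\Phi$ to the sides of its Voronoi cell therefore gives
$$Q=U/2+W/6.$$

Next, join the circumcentre $\gamma_T$ of each triangle to its three sides. The signed heights of the resulting pieces are $b_+$ and $-b_-$, which also covers obtuse triangles. If $R_T$ is the circumradius, then
$$\sum_TA_TR_T^2=U+W,\qquad\sum_T\int_T|z-\gamma_T|^2dz=U/6+W/2.$$
If $z$ has barycentric coordinates $z_i$ and $T$ has vertices $\phi_i$, then
$$R_T^2-|z-\gamma_T|^2=\sum_{i<j}z_iz_j|\phi_i-\phi_j|^2 .$$
Each $z_iz_j$ has mean $1/12$ on $T$, so
$$G=5U/6+W/2.$$

Now integrate (8) over the three kinds of cell.

- On vertex cells the integrand is $t\rho(\gamma)^2$ and the Jacobian is $t^2$. They contribute $t^3Q$.
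- On edge cells, with $z=(\xi,0)$ and $\gamma=(0,b)$, the integrand is $a^2-s\xi^2+tb^2$ and the Jacobian is $st$. They contribute $st\,[(2-2s/3)U+2tW/3]$.
- On triangle cells the integrand is $R_T^2-s|z-\gamma_T|^2$ and the Jacobian is $s^2$. They contribute $s^2[(1-s/6)U+(1-s/2)W]$.

The sum is
$$\frac{5-t-t^2}{6}\,U+\frac{3-3t+t^2}{6}\,W=t(3-2t)Q+s^2G,$$
which proves (4).

### A.3 Proof of the Inequality

Fejes Tóth's theorem [3] implies that the integral, over a square of area $B$, of the squared distance to any set of $K$ points is at least $5B^2/(18\sqrt3K)$. Apply it to large squares and the points of $\Phi$ within $R_\Phi$ of them, to obtain
$$Q\ge\frac5{18\sqrt3}\,\frac{A^2}N .$$

There are $2N$ triangles per period. The Finsler–Hadwiger inequality [13], $\sum\ell_i^2\ge4\sqrt3A_T+\sum_{i<j}(\ell_i-\ell_j)^2$, gives
$$G-\frac{A^2}{2\sqrt3N}\ \ge\ \sum_T\left[\frac1{\sqrt3}\Big(A_T-\frac A{2N}\Big)^2+\frac{A_T}{12}\sum_{i<j}(\ell_i-\ell_j)^2\right]\ \ge\ 0. \tag{10}$$
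Both bounds are equalities for the regular hexagonal lattice. Substituting them into (4) proves (5). ∎

## B Toroidal Manifold: Upper Bound

In appendices B and C, $A=4\pi^2$, $k=k(t)$, $\epsilon=M^{-1/2}$, and $M$ is large. Note that $c\le k\le1$, and that
$$\frac{D}{D_{\rm hex}}=\frac{\int_{\mathbb T}L}{kA^2\epsilon^2}.$$

### B.1 Hexagonal Array

For integers $a$ and even $b$, let $\Phi$ be the lattice generated by $(2\pi/a,0)$ and $(\pi/a,2\pi/b)$. It contains $(2\pi\mathbb Z)^2$ and has $N=ab$ points in $\mathbb T$.

When $a/b$ is near $\sqrt3/2$, the Delaunay triangles are acute. The quantities $NQ/A^2$ and $NG/A^2$ are then smooth functions of $a/b$, and both are least at $\sqrt3/2$. So $|a-\sqrt3\,b/2|=O(1)$ implies
$$\int H_t\le(1+C/N)\,kA^2/N. \tag{11}$$
Given a budget $M'$, take $b$ to be an even integer within 1 of $(2M'/\sqrt3)^{1/2}$, and take $a=\lfloor M'/b\rfloor$. Then (11) holds, with $M'-C\sqrt{M'}\le N\le M'$.

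For $M/2\le M'\le M$, use the reference vectors $X(\phi)$, $\phi\in\Phi$, with the planar posterior. Taylor's theorem gives
$$x-\bar v=dX_\theta(\theta-z)+\xi,\qquad|\xi|\le C\epsilon^2. \tag{12}$$
The second derivatives of $X$ are normal to the torus, so the tangential part of $\xi$ is $O(\epsilon^3)$. Also $X$ is 1-Lipschitz, and $|\theta-z|\le C\epsilon/n$ by (9). Hence
$$L\le H_t+Cn\epsilon^4 .$$

With $M'=M$, the relative excess over $D_{\rm hex}$ is at most $Cn/M+C/\sqrt M$. For the special values $M=ab$ in theorem 2 one can take $N=M$, and the second term is absent.

### B.2 Auxiliary Neurons

Let $\lambda=M^{-1/3}$, and choose a $\lambda$-net of the surface with $O(\lambda^{-2})$ points. For each net point, choose a simplex of diameter $O(\lambda)$ in the input space that contains the ball of radius $2\lambda$ about that point. Its vertices are the auxiliary reference vectors. Every point within $\lambda$ of an input $x$ is then a convex combination of auxiliary vectors within $C\lambda$ of $x$.

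Build the array of B.1 from the remaining $M-O(M^{2/3})$ neurons. Choose $q=C\epsilon^2/\lambda<1$ so that $|\xi|\le q\lambda$. With probability $1-q$, fire according to the planar posterior. With probability $q$, fire a nearby auxiliary neuron from a distribution with mean $x+(1-q)\xi/q$.

By (12), the new residual $x-\bar v$ is exactly $(1-q)\,dX_\theta(\theta-z)$. For every $n$ it follows that
$$L\le H_t+Cq\lambda^2\le H_t+CM^{-4/3}. \tag{13}$$
The relative excess is now $O(M^{-1/3})$. Taking the better of the two constructions proves the upper bounds in theorem 2. ∎

## C Toroidal Manifold: Lower Bound

Fix an encoder, and write
$$v_y=\big((1+h_{y1})e^{i\phi_{y1}},\ (1+h_{y2})e^{i\phi_{y2}}\big).$$
Since $D$ is continuous in the reference vectors, it may be assumed that $h_{yj}>-1$ and that the points $\phi_y\in\mathbb T$ are distinct.

Let $d(\cdot,\cdot)$ be the flat distance on $\mathbb T$, and let $\psi(d)=d^2/(1+d^2)$. For $\gamma\in\mathbb T$, put $r_y=|X(\gamma)-v_y|$ and $d=d(\gamma,\phi_y)$. Then
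$$r_y\ge|h_y|,\qquad r_y^2\ge\tfrac12|h_y|^2+d^2-d^4,\qquad r_y^2\ge\psi(d)\ge d^2/21. \tag{14}$$

To see this, consider one coordinate, with radial offset $h$ and angular difference $\alpha\in[0,\pi]$. It contributes $h^2+(1+h)q$ to $r_y^2$, where $q=2-2\cos\alpha\in[\alpha^2-\alpha^4/12,\alpha^2]$. The first two bounds follow, using $hq\ge-(h^2+q^2)/2$. The contribution is also at least $\sin^2\min(\alpha,\pi/2)\ge\psi(\alpha)$. Adding the two coordinates and using $d^2\le2\pi^2$ gives the third bound.

### C.1 Reduction to the Plane

For a finite set $\Phi\subset\mathbb T$ define
$$K_\Phi(\theta)=\max_\gamma\,\big[\psi(\rho(\gamma))-d(\gamma,\theta)^2/s\big],$$
where only $\gamma=\theta$ is allowed if $n=1$. Equations (2) and (14) give $L\ge K_{\Phi_0}$ for $\Phi_0=\{\phi_y\}$. Adding points to $\Phi$ never increases $K_\Phi$.

Add to $\Phi$ a point $\gamma_0$ at which $\rho=R_\Phi$, and suppose that $d(\theta,\gamma_0)\le R_\Phi/100$. Before the addition,
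$$K_\Phi(\theta)\ge(0.99R_\Phi)^2/21>R_\Phi^2/25.$$
The new distance function is at most $\min(R_\Phi,\ d(\gamma,\theta)+R_\Phi/100)$, so the new value at $\theta$ is at most $R_\Phi^2/50$. Thus $\int K_\Phi$ falls by at least $c_0R_\Phi^4$, where $c_0>0$ is absolute.

Choose $C_0$ with $c_0C_0^4=A^2+1$, and repeat the addition until $R_\Phi\le C_0\epsilon$. This takes a finite number $J$ of steps. From now on $\Phi$ is the final set, with $N=M+J$ points.

Since $\psi(\rho)\ge\rho^2-\rho^4$, one has $K_\Phi\ge H_t-C_0^4\epsilon^4$. Theorem 1 gives
$$\int H_t\ \ge\ kA^2/N\ \ge\ kA^2\epsilon^2-A^2J\epsilon^4. \tag{15}$$
Including the $J$ reductions of $\int K_\Phi$ therefore yields
$$\int L\ \ge\ kA^2\epsilon^2+(J-C)\epsilon^4. \tag{16}$$
In particular $D/D_{\rm hex}-1\ge-C/M$.

Put $\delta=\max(D/D_{\rm hex}-1,\ \epsilon^2)$. It remains to prove that $\delta\ge c\omega$. This is immediate if $n=1$ or $\delta\ge M^{-1/3}$, so assume that $n\ge2$ and $\delta<M^{-1/3}$. Then $s\ge1/2$.

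Define the pointwise excess
$$\Delta(\theta)=L(X(\theta))-H_t(\theta)+C_0^4\epsilon^4\ \ge\ 0 .$$
Equations (15) and (16) give $J\le C\delta M$ and $\int H_t-kA^2/N\le C\delta\epsilon^2$. With (4) and the bound on $Q$, they also give
$$\int\Delta\le C\delta\epsilon^2,\qquad G-\frac{A^2}{2\sqrt3N}\le C\delta\epsilon^2. \tag{17}$$

### C.2 Nearly Equilateral Triangles

Let $\ell$ be the side of an equilateral triangle of area $A/2N$, so that $c\epsilon\le\ell\le C\epsilon$. Fix a small absolute $\eta>0$. Call a Delaunay triangle *regular* if all its sides are within $\eta\ell$ of $\ell$. Every other triangle contributes at least $c\epsilon^4$ to (10), so there are at most $C\delta M$ of them.

Call a triangle *good* if each of its vertices belongs to $\Phi_0$ and meets only regular triangles. At most six regular triangles meet at a vertex. Hence all but $C\delta M$ triangles are good, and all but $C\delta M$ vertices belong to a good triangle.

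Fix a good triangle $T$, with vertices relabelled $\phi_1,\phi_2,\phi_3$, circumcentre $\gamma$ and circumradius $R$. Nearest neighbours are joined by Delaunay edges, so every other point of $\Phi$ is at least $(1-\eta)\ell$ from these three vertices.

Every other point is therefore at least $3R/2$ from $\gamma$. Indeed, for an equilateral triangle any point within $3R/2$ of the centre is within $\sqrt7R/2<\sqrt3R=\ell$ of a vertex, and the strict inequality persists for small $\eta$.

Put $u=X(\gamma)$ and $g_y=r_y^2-R^2+C_0^4\epsilon^4$. By (14),
$$g_i\ge\tfrac12|h_i|^2\quad(i\le3),\qquad g_y\ge\tfrac12r_y^2\ge R^2\quad(y>3). \tag{18}$$
On the mixed cell $T'=t\gamma+sT$ one has $H_t=R^2-|\gamma-\theta|^2/s$. Equation (2) gives
$$\Delta(\theta)\ \ge\ \sum_yp(y|x)\,g_y+(n-1)\,|x_u-\bar v|^2\qquad(\theta\in T'). \tag{19}$$

### C.3 Distances of the Reference Vectors from the Torus

Put $m_y=\min(|h_y|,\epsilon)$. The aim of this step is the bound
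$$\sum_y m_y^2\le C\delta. \tag{20}$$

Let $P:\mathbb C^2\to\mathbb R^2$ be the tangential projection $P(w)_j=\gamma_j+\operatorname{Im}(e^{-i\gamma_j}w_j)$. For $\theta=t\gamma+sz\in T'$,
$$|P(x_u)-z|\le C\epsilon^3,\qquad|P(v_i)-\phi_i|\le|h_i|+C\epsilon^3\quad(i\le3).$$

Let $\Lambda_i(w)$ be the $i$th barycentric coordinate of $P(w)$ in $T$. This affine function has Lipschitz constant at most $C/\epsilon$. By (18), for every $y$,
$$|\Lambda_i(v_y)-\mathbf 1_{y=i}|\le C\big(\sqrt{g_y}/\epsilon+\epsilon^2\big).$$
Average over $y$, and use (19) and the Cauchy–Schwarz inequality. If $z_i$ is the $i$th barycentric coordinate of $z$, the result is
$$|p(i|x)-z_i|\le C\big(\sqrt{\Delta}/\epsilon+\epsilon^2\big).$$

The part of $T'$ where $z_i\ge1/2$ has area at least $c\epsilon^2$. At each of its points, either $\Delta\ge c\epsilon^2$ or $p(i|x)\ge1/4$. In the second case (18) and (19) give $\Delta\ge|h_i|^2/8$. Hence
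$$m_i^2\le C\epsilon^{-2}\int_{T'}\Delta .$$
Sum over good triangles and use (17). The remaining vertices contribute at most $C\delta M\epsilon^2=C\delta$. This proves (20).

### C.4 The Cost of Curvature

Put $\mu=C_1\sqrt\delta$, and draw a disc of radius $m_y/\mu$ about each $\phi_y$. By (20), the constant $C_1\ge1$ can be chosen so that the discs have total area at most $A/4$. Note that $\epsilon\le\mu\le CM^{-1/6}$.

The good triangles have total area at least $A/2$, so at least $cM$ of them contain a point outside all the discs. Fix such a triangle $T$. Since $d(\gamma,\phi_y)\ge R$ for every $y$,
$$m_y\le\mu\,\big(R+d(\gamma,\phi_y)\big)\le2\mu\,d(\gamma,\phi_y).$$
For $i\le3$ this gives $m_i<\epsilon$, and so $|h_i|\le C\mu\epsilon$. For $y>3$, equations (14) and (18) give
$$|h_y|=m_y\max(1,|h_y|/\epsilon)\le C\mu\,r_y^2/\epsilon .$$

Consider the normal coordinate $\nu(w)=\operatorname{Re}(e^{-i\gamma_1}w_1)-1$. It satisfies $|\nu(v_y)|\le|h_y|+d(\gamma,\phi_y)^2/2$. Therefore
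$$|\nu(v_i)|\le C\mu\epsilon\quad(i\le3),\qquad|\nu(v_y)|\le C\mu\,r_y^2/\epsilon\quad(y>3).$$

The three points $P(v_i)$ lie within $C\mu\epsilon$ of the vertices of $T$. The affine function $I$ defined by $I(P(v_i))=\nu(v_i)$ thus has $|\nabla I|\le C\mu$ and $|I(\gamma)|\le C\mu\epsilon$.

Put $F=\nu-I\circ P$. This function is affine and 2-Lipschitz, and it vanishes at $v_1,v_2,v_3$. By (18) it satisfies $|F(v_y)|\le C\mu g_y/\epsilon$ for every $y$. Equation (19) now gives
$$|F(x_u)|\le\frac{C\mu}{\epsilon}\,\Delta+2\sqrt{\frac{\Delta}{n-1}}\qquad\text{on }T'. \tag{21}$$

On the other hand, the curvature of the first circle gives
$$\frac{\partial^2F(x_u)}{\partial\theta_1^2}=\frac{-\cos(\theta_1-\gamma_1)+O(\mu)}{s}\le-\frac12 .$$
The cell $T'$ contains an axis-parallel square of side $3\tau$, with $\tau=c\epsilon$. Take three points in it that are spaced $\tau$ apart in the $\theta_1$ direction. The second difference of $F(x_u)$ has modulus at least $\tau^2/2$, so $|F(x_u)|\ge\tau^2/8$ at one of the three points. This inequality therefore holds on at least a third of the square.

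On that set, (21) gives $\Delta\ge c\min(\epsilon^3/\mu,\ n\epsilon^4)$. Sum over the $cM$ triangles and compare with (17), to obtain
$$\delta\epsilon^2\ \ge\ c\min\big(\epsilon^3\delta^{-1/2},\ n\epsilon^4\big).$$
Thus $\delta\ge c\min(\epsilon^{2/3},n\epsilon^2)=c\omega$, which completes the proof of theorem 2. ∎

## D Joint and Factorial Encoders

In both families, $\bar v=(\bar v_1(x_1),\bar v_2(x_2))$ and $u=(u_1(x_1),u_2(x_2))$.

### D.1 Joint Encoding

Suppose that an optimal joint encoder encodes both circles. To *rotate a row* $y_1$ through $\beta$, multiply the second components of its reference vectors by $e^{i\beta}$, and use $p_2(y_2|e^{-i\beta}x_2)$ within that row. This leaves the expectation of the first term of $L$ unchanged.

**The case $n>1$.** By (S1), $\bar v_1(x_1)$ is an average of points of $V_1$ nearest to $u_1(x_1)$. Adding the nearest-point inequalities at two inputs gives
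$$\langle u_1(x_1)-u_1(x_1'),\ \bar v_1(x_1)-\bar v_1(x_1')\rangle\ge0 .$$
Since $x_1=tu_1+s\bar v_1$, the function $\bar v_1$ is $1/s$-Lipschitz outside a null set. It is not constant, so it cannot take only finitely many values. Hence some row has a probability $q=p_1(y_1|x_1)$ with $\mathbb E[q(1-q)]>0$.

Put $b(x_2)=x_2-\bar v_2(x_2)$ and $b_\beta(x_2)=e^{i\beta}b(e^{-i\beta}x_2)$. Rotating this row replaces the second component of the residual by $(1-q)b+qb_\beta$. This lowers $D$ by
$$2s\;\mathbb E[q(1-q)]\;\mathbb E|b-b_\beta|^2 .$$
Optimality forces $b=b_\beta$ for every $\beta$. Comparing Fourier coefficients gives $\bar v_2=\zeta x_2$, where $\zeta\ne0$ because the second circle is encoded.

Almost every value of $\bar v_2$ then lies off all lines through two points of $V_2$, so three non-collinear points are active. By (S1), $u_2$ is their circumcentre, and so takes only finitely many values. But $u_2=(n-(n-1)\zeta)x_2$, so $u_2=0$. Condition (S2) now gives $\bar v_2=0$, which is a contradiction.

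**The case $n=1$.** Rotating rows leaves $D$ unchanged, so every rotated encoder is optimal and obeys the nearest-neighbour rule (S1).

Since $\bar v_1$ is not constant, there is an arc on which some $w\in V_1$ is nearest, and at whose endpoint $w$ ties with a different $w'\in V_1$. Rotate all rows with first component $w$. On that arc, (S1) and continuity give
$$|x_1-w|^2+\operatorname{dist}(x_2,e^{i\beta}V_2)^2\le|x_1-w'|^2+\operatorname{dist}(x_2,V_2)^2$$
for all $x_2$ and $\beta$.

Letting $x_1$ tend to the endpoint shows that $\operatorname{dist}(\cdot,V_2)$ is constant on the unit circle. A non-zero point is at any given distance from at most two points of that circle. So the nearest point is almost always $0$, and $\bar v_2=0$. This is again a contradiction.

### D.2 Factorial Encoding

Suppose that a factorial encoder encodes both circles and satisfies (S1) and (S2). The total probabilities of the two groups depend on different variables and sum to 1, so they are constants. Both are positive.

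By (S1), the quantity $|v_y|^2-2\langle u(x),v_y\rangle$ is the same for all active neurons. It depends only on $x_1$ in the first group and only on $x_2$ in the second. It is therefore almost everywhere equal to a constant $\kappa$.

Multiply by $p(y|x)$, take expectations and apply (S2). This gives $\kappa=-|v_y|^2$ for every neuron with positive firing probability. These reference vectors therefore have a common length $r>0$, and $\langle u(x),v_y\rangle=r^2$ almost everywhere that $y$ is active.

In the first plane, $u_1(x_1)$ thus lies on the tangent to the circle of radius $r$ at each active $v_y$. No point lies on three distinct tangents, so there are two possibilities.

- If one distinct vector is active, then $\bar v_1$ is fixed and $u_1$ lies on a fixed line.
- If two distinct vectors are active, then $u_1$ is fixed and $\bar v_1$ lies on a fixed line.

In both cases $x_1=tu_1+s\bar v_1$ lies on one of finitely many lines. These lines cannot contain almost all of the unit circle. This completes the proof of theorem 3. ∎

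### D.3 A Rotated Pair of Polygons

Use the orthonormal coordinates $w_\pm=(x_1\pm x_2)/\sqrt2$. In each of these two planes, place a regular $m$-gon of circumradius $r$ centred at the origin. The convex hull of the two polygons is defined by
$$\operatorname{Re}\big(e^{-i\alpha}w_++e^{-i\alpha'}w_-\big)\le r\cos(\pi/m),$$
where $\alpha$ and $\alpha'$ range over the directions of their outward edge normals. With $\chi=\alpha-\alpha'$, the maximum of the left side on the torus is
$$\sqrt2\,\big(|\cos(\chi/2)|+|\sin(\chi/2)|\big)=\sqrt{2(1+|\sin\chi|)} .$$

Orient the polygons so that $\chi\in\pi/2+\pi/m'+(2\pi/m)\mathbb Z$. Then $\chi-\pi/2$ is an odd multiple of $\pi/m'$. Since $m'$ is even, $|\sin\chi|\le\cos(\pi/m')$. The hull therefore contains the torus when
$$r^2=2\big(1+\cos(\pi/m')\big)\sec^2(\pi/m).$$
Barycentric coordinates in a triangulation of the hull give a posterior with $\bar v(x)=x$. Then $L=r^2-2$, which proves proposition 4. ∎

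## E General Surfaces

Fix $0<\eta<1$, and put $Z=\int_S\sqrt f$. Constants in this appendix may depend on $S$, $f$ and $\eta$, but all estimates are uniform in $n$.

Use charts $X_i$ that invert the orthogonal projections onto tangent planes. Take their domains to be discs small enough that each $X_i$ is $(1+\eta)$-Lipschitz. Their Jacobians then lie in $[1,(1+\eta)^2]$.

### E.1 Upper Bound

Partition $S$ into finitely many small pieces $X_i(B_i)$, with each $B_i$ Jordan measurable and relatively compact in its chart. For a fine enough partition there are numbers $f_i>0$, with $f\le f_i$ on the $i$th piece, such that
$$Z_+:=\sum_i\sqrt{f_i}\,|B_i|\le(1+\eta)Z .$$

On $B_i$, use the planar posterior of a regular hexagonal lattice of density $\sigma_i=(1-\eta)M\sqrt{f_i}/Z_+$, and map its active points into $S$ by $X_i$. This requires at most $(1-\eta)M+o(M)$ neurons, which leaves room for the auxiliary neurons of B.2.

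Equation (12) holds in each chart, so the argument for (13) gives $L\le(1+\eta)^2H_t+CM^{-4/3}$. Theorem 1 and (9) give $\int_{B_i}H_t=k(t)|B_i|/\sigma_i+o(1/M)$. Hence
$$M\,\mathbb EL\le\frac{(1+\eta)^4}{1-\eta}\,k(t)\,Z_+^2+o(1).$$

### E.2 Lower Bound

Choose finitely many small closed squares $B_i$ with disjoint images $S_i=X_i(B_i)$, such that, with $f_i=\min_{S_i}f$,
$$Z_-:=\sum_i\sqrt{f_i}\,|B_i|\ge(1+\eta)^{-3}Z .$$
In each $B_i$, place a square grid with at most $\eta M|B_i|$ points and covering radius at most $r=CM^{-1/2}$.

Given any encoder, project the reference vectors within $r$ of $S_i$ onto the $i$th tangent plane. Add to the grid those projections that fall in $B_i$. Extend the result periodically to a set $\Phi_i$, with $N_i$ points per period. For large $M$ no reference vector is used twice, so
$$\sum_iN_i\le(1+\eta|S|)\,M .$$

Define $t'$ by $1-t'=s/(1+\eta)^2$. Let $\theta\in B_i$ be more than $2r$ from the boundary, and let $\gamma$ be the maximiser for $H_{t'}(\theta)$. By (9), $\gamma$ lies in $B_i$ and is more than $r$ from its boundary.

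Each reference vector is either more than $r\ge\rho(\gamma)$ from $X_i(\gamma)$, or projects to a point of $\Phi_i$. In both cases it is at least $\rho(\gamma)$ from $X_i(\gamma)$. Equation (2), or (1) if $n=1$, therefore gives
$$L(X_i(\theta))\ge H_{t'}(\theta).$$

The omitted boundary strip contributes $O(r^3)=o(1/M)$ to $\int_{B_i}H_{t'}$. Theorem 1 and the Cauchy–Schwarz inequality yield
$$M\,\mathbb EL\ \ge\ M\,k(t')\sum_i\frac{f_i|B_i|^2}{N_i}-o(1)\ \ge\ \frac{k(t')\,Z_-^2}{1+\eta|S|}-o(1).$$
Finally, $|t'-t|\le2\eta$. Letting $M\to\infty$ and then $\eta\to0$ in both bounds proves theorem 5. ∎
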